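\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title{The Sample Complexity of Certifying Relaxed Non-Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Wu and Wu proposed a relaxed criterion for the absence of direct discrimination, meant for sampled data. It asks that under every causally meaningful partition, a share $\alpha$ of the population have a risk difference below $\tau$. We determine how many independent records are needed to certify it. We assume that the causal graph is known, that the decision's other parents define a large number $K$ of subpopulations, and that both groups have a share bounded below in each. A certifier must refuse when the criterion fails, and must accept when all risk differences are at most $\tau_0$ in absolute value, where $0<\tau_0<\tau\le 1/2$.

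If the group sizes in each subpopulation are known, the answer for fixed $\alpha$ and $\tau/\tau_0$ is $\Theta(K^{1-1/(2k)}/\tau^2)$ on every graph. Here $k$ is the least positive integer with $(1-\alpha)T_k(\tau/\tau_0)^2>1$, and $T_k$ is the Chebyshev polynomial. The mean--variance test of Zhang et al.\ is the case $k=1$. For risk differences drawn independently from a symmetric law, nothing beyond that test can be certified with $o(K^{3/4})$ records. If the group sizes are unknown and the other parents are pairwise adjacent, the answer is $\Theta(K/\log K)$ for all fixed $\alpha$, $\tau_0$ and $\tau$.
\end{abstract}

\section{Introduction}

A data owner who claims that a decision process does not discriminate must compare the two groups within subpopulations of comparable individuals. Zhang, Wu and Wu \cite{zww} used the causal graph to identify the partitions under which this comparison is meaningful, and called the corresponding attribute sets \emph{block sets}. They proved that one block set controls all the others. It is the set $\Q$ of parents of the decision other than the protected attribute. The number $K$ of subpopulations that $\Q$ defines is exponential in the number of parents, so in a sample many of them are small or empty.

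To handle samples, they introduced \emph{$\alpha$-non-discrimination}. Under each block set, at most a share $1-\alpha$ of the population may lie in subpopulations whose risk difference reaches the threshold $\tau$. Using Chebyshev's inequality, they showed that this holds whenever
\begin{equation}\label{eq:cheb}
\mu^2+\sigma^2\le(1-\alpha)\tau^2,
\end{equation}
where $\mu$ and $\sigma^2$ are the mean and variance of the risk difference under $\Q$. Their analysis leaves two questions: 1) how many records does the relaxed claim require; and 2) how far can a test that sees only a sample improve on \eqref{eq:cheb}?

\begin{table}[ht]
\centering
\caption{Shares of subpopulations having each risk difference. The two signs are equally likely.}\label{tab:ex}
\begin{tabular}{lccccc}
\hline
risk difference & $0$ & $\pm2.5\%/\sqrt2$ & $\pm2.5\%$ & $\pm5\%$ & moments shared\\
\hline
Example 1, fair & & & $1$ & & three\\
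Example 1, unfair & $3/4$ & & & $1/4$ & \\
Example 2, fair & $3/7$ & & $4/7$ & & five\\
Example 2, unfair & & $48/49$ & & $1/49$ & \\
\hline
\end{tabular}
\end{table}

Two examples show what is involved. Let $\tau=5\%$, and consider a university with $K$ equally large and gender-balanced applicant pools. The risk difference of each pool is drawn independently from one row of Table~\ref{tab:ex}, and the two admission rates are placed symmetrically around $50\%$.

In Example 1, take $\alpha=0.9$. The fair university stays at half the threshold everywhere, yet it fails \eqref{eq:cheb}. The unfair university violates the criterion, and its risk differences have the same first three moments. The law of $j$ records from one pool depends only on the first $j$ moments. The two universities therefore look identical until some pool has been sampled four times, which takes about $K^{3/4}$ records.

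In Example 2, take $\alpha=0.99$. The unfair university again violates the criterion. Now five moments agree, and about $K^{5/6}$ records are needed.

We show that examples of this kind determine the sample complexity. Assume that $K$ is large, that $0<\tau_0<\tau\le1/2$, and that both groups have a share bounded below in every subpopulation of $\Q$. The task is to certify every population whose risk differences are at most $\tau_0$ in absolute value, while refusing those that violate the criterion. We obtain three results.
\begin{enumerate}
\item Suppose the group sizes in each subpopulation are known. For fixed $\alpha$ and $\tau/\tau_0$, the task takes $\Theta(K^{1-1/(2k)}/\tau^2)$ records on every causal graph (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:k}
k=\min\{j\ge1:(1-\alpha)T_j(\tau/\tau_0)^2>1\}
=\left\lfloor\frac{\operatorname{arccosh}\big((1-\alpha)^{-1/2}\big)}{\operatorname{arccosh}(\tau/\tau_0)}\right\rfloor+1
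\end{equation}
and $T_j$ is the Chebyshev polynomial of degree $j$. For $\tau_0=\tau/2$, the exponent of $K$ is $1/2$ when $\alpha<3/4$. It jumps to $3/4$ at $\alpha=3/4$, to $5/6$ at $\alpha=48/49$, and to $7/8$ at $\alpha=675/676$.
\item Suppose also that the subpopulations are equally large and balanced, with risk differences drawn independently from a fixed symmetric law. Then \eqref{eq:cheb} marks the exact boundary of what can be certified at every sample size between the orders $K^{1/2}$ and $K^{3/4}$ (Corollary~\ref{cor:cheb}). For laws on $(-\tau,\tau)$ with infinite support, we also find all the later boundaries (Theorem~\ref{thm:law}).
\item Suppose the group sizes are unknown and all parameters are fixed. If the attributes of $\Q$ are pairwise adjacent, the task takes $\Theta(K/\log K)$ records, however small $\alpha$ and $\tau_0$ are (Theorem~\ref{thm:dense}). On sparse graphs with $d$ binary attributes and conditional probabilities bounded below, the first result remains valid up to an additive $O(d^2\log d)$ (Theorem~\ref{thm:sparse}).
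\end{enumerate}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown group sizes. Section~\ref{sec:rw} discusses earlier work and the origin of the tools, and Section~\ref{sec:con} concludes. The longer lemmas are proved in the appendices.

\section{Modeling Certification from Samples}\label{sec:model}

We follow the notation of \cite{zww}. A known causal DAG $\mathcal G$ on attributes with finite domains contains a protected attribute $C\in\{c^+,c^-\}$, a decision $E\in\{e^+,e^-\}$, and the arc $C\to E$. A set $\B$ of other attributes is a \emph{block set} if it contains no descendant of $E$ and $d$-separates $C$ from $E$ once that arc is deleted. The \emph{risk difference} of a value assignment $\mathbf b$ is
\[
\Delta_{\mathbf b}=\Pr(e^+\mid c^+,\mathbf b)-\Pr(e^+\mid c^-,\mathbf b).
\]
We write $\Delta_\B$ for the random variable that equals $\Delta_{\mathbf b}$ when $\B=\mathbf b$. Let $\Q=\mathrm{Par}(E)\setminus\{C\}$. We call its $K$ value assignments \emph{cells} and put $w_\q=\Pr(\q)$. Cells of weight zero are ignored.

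Throughout, $\alpha\in(0,1)$, $\beta=1-\alpha$, $0<\tau_0<\tau\le1/2$, $\rho=\tau/\tau_0$ and $\eta\in(0,1/2]$. A \emph{population} is a distribution that satisfies the Markov condition for $\mathcal G$, in which both groups occur in every subpopulation of every block set, and in which
\[
\eta\le\Pr(c^+\mid\q)\le1-\eta\quad\text{for every cell }\q .
\]
We use two facts from \cite[Section 3.1]{zww}. The set $\Q$ is a block set, and every block set satisfies
\begin{equation}\label{eq:avg}
\Delta_\B=\Ex[\Delta_\Q\mid\B].
\end{equation}

\begin{definition}
A population is \emph{$\alpha$-non-discriminatory} \cite{zww} if $\Pr(|\Delta_\B|\ge\tau)\le\beta$ for every block set $\B$. It is \emph{$\tau_0$-fair} if $|\Delta_\q|\le\tau_0$ for every cell $\q$.
\end{definition}

By \eqref{eq:avg}, a $\tau_0$-fair population stays strictly below $\tau$ in every subpopulation of every block set. These are the populations that a useful procedure should approve.

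\begin{definition}
A \emph{certifier} is a randomized procedure that reads a fixed number of independent records and then accepts or rejects. It is \emph{sound} if it accepts with probability at most $1/3$ on every population that is not $\alpha$-non-discriminatory. It \emph{certifies} a population if it accepts with probability at least $2/3$ on that population.
\end{definition}

A certifier has \emph{known margins} if it is also given the table $\Pr(c,\q)$. This is the case when the composition of the applicant pool is on file and decisions have to be sampled. Let $N_{\rm known}$ and $N_{\rm unknown}$ be the least number of records read by a sound certifier that certifies all $\tau_0$-fair populations, with and without this table.

\section{Certification with Known Margins}\label{sec:known}

\subsection{Polynomial Criterion}

Put $u_\q=\Delta_\q/\tau$. Call a polynomial $g$ of degree $k\ge1$ \emph{admissible} if it is even or odd, has $k$ simple roots in $(-1,1)$, and satisfies $g(1)=1$. For such $g$, define
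\[
\Lambda=2g'(1),\qquad \varphi(u)=\max\{0,\,1+\Lambda(|u|-1)\}.
\]

\begin{lemma}\label{lem:hinge}
We have $\Lambda\ge1$. The function $\varphi$ is convex, and $\mathbf 1[|u|\ge1]\le\varphi(u)\le\min\{g(u)^2,\Lambda|u|\}$ for all real $u$.
\end{lemma}

\begin{proof}
Let $r\in[0,1)$ be the largest root of $g$. On $[r,\infty)$, the function $g^2$ is a product of nonnegative increasing linear functions. It is therefore convex there, and lies above its tangent $1+\Lambda(u-1)$ at $u=1$, whose slope is positive. The tangent is at most $g(r)^2=0$ at $r$, so it is nonpositive on $[0,r]$. Since $\varphi$ and $g^2$ are even, $\varphi\le g^2$ everywhere. Evaluating the tangent at $0$ gives $\Lambda\ge1$, and hence $\varphi(u)\le\Lambda|u|$. The remaining claims follow from the definition of $\varphi$.
\end{proof}

\begin{theorem}\label{thm:poly}
For every admissible $g$ and every block set $\B$,
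\[
\Pr(|\Delta_\B|\ge\tau)\le\sum_\q w_\q\varphi(u_\q)\le\sum_\q w_\q\, g(u_\q)^2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hinge}, \eqref{eq:avg} and Jensen's inequality,
$\Pr(|\Delta_\B|\ge\tau)\le\Ex\varphi(\Delta_\B/\tau)\le\Ex\varphi(\Delta_\Q/\tau)\le\Ex g(\Delta_\Q/\tau)^2$.
\end{proof}

The choice $g(u)=u$ recovers \eqref{eq:cheb}. For $k\ge2$ the function $g^2$ is not convex, and $\varphi$ is what carries the bound from $\Q$ to the other block sets.

\subsection{Certification Algorithm}

\begin{theorem}\label{thm:upper}
Let $g$ be admissible of degree $k$, and let $0<\delta\le\beta$. There is a sound certifier with known margins that reads $O(K^{1-1/(2k)}/(\eta\tau^2))$ records and certifies every population with $\sum_\q w_\q g(u_\q)^2\le\beta-\delta$. The implied constant depends only on $g$ and $\delta$.
\end{theorem}

We first describe the algorithm. Comparing degrees shows that there is $A\ge1$, depending only on $g$, such that for all real $u$ and $1\le i\le2k$,
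\begin{equation}\label{eq:A}
u^2\le A\big(1+g(u)^2\big),\qquad \big((g^2)^{(i)}(u)\big)^2\le A\big(1+g(u)^2\big)^{2-i/k}.
\end{equation}
Put $\varepsilon=\delta/(2\Lambda(1+2A))$. Call a cell \emph{heavy} if $w_\q\ge\varepsilon^2/K$ and \emph{light} otherwise. Light cells cannot simply be discarded. Their risk differences may be far above $\tau$, and another block set may pool them with heavier cells. We control them through a second moment. Let
\[
S=\sum_{\rm heavy}w_\q g(u_\q)^2,\qquad R=\frac K\varepsilon\sum_{\rm light}w_\q^2u_\q^2,\qquad \Psi=S+\Lambda(R+\varepsilon).
\]
We have $w_\q|u_\q|\le\varepsilon/K+Kw_\q^2u_\q^2/\varepsilon$ and $R\le\varepsilon\sum_\q w_\q u_\q^2$. With Lemma~\ref{lem:hinge}, these give
\begin{equation}\label{eq:sandwich}
\sum_\q w_\q\varphi(u_\q)\le\Psi\le\sum_\q w_\q g(u_\q)^2+\Lambda\varepsilon\Big(1+\sum_\q w_\q u_\q^2\Big).
\end{equation}
Algorithm~\ref{alg} estimates $\Psi$ from a Poisson number of records.

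\begin{algorithm}[ht]
\caption{Certification by a Polynomial (PolyCertify)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE table $\Pr(c,\q)$, parameters $\tau,\beta,\delta,n$, admissible $g$ with $g(u)^2=\sum_j a_ju^j$
\STATE Draw $m\sim\mathrm{Poisson}(n)$. Reject if $m>10n$. Otherwise read $m$ records.
\STATE Give each record $(c^\pm,\q,e)$ the score $Y=\pm\big(\mathbf 1[e=e^+]-\tfrac12\big)\big/\big(n\tau\Pr(c^\pm,\q)\big)$.
\STATE Put $U_{\q,0}=1$. For $1\le j\le 2k$, let $U_{\q,j}$ be the sum, over ordered $j$-tuples of distinct records in cell $\q$, of the product of their scores.
\STATE Compute $\hat S=\sum_{\rm heavy}w_\q\sum_ja_jU_{\q,j}$ and $\hat R=(K/\varepsilon)\sum_{\rm light}w_\q^2U_{\q,2}$.
\STATE Accept if and only if $\hat\Psi=\hat S+\Lambda(\hat R+\varepsilon)$ is at most $\beta-\delta/4$.
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:var}.

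\begin{lemma}\label{lem:var}
Ignore the cap $m\le10n$, and suppose $\theta=K^{1-1/(2k)}/(\varepsilon^2\eta\tau^2n)\le1$. Then $\Ex\hat\Psi=\Psi$ and
$\operatorname{Var}\hat\Psi\le(2kA+6\Lambda^2)\,\theta\,(1+\Psi)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $n$ so that $(2kA+6\Lambda^2)\theta=(\delta/30)^2$. By the inequalities of Markov and Chebyshev, with probability at least $1-1/10-1/9$ the cap is not exceeded and $|\hat\Psi-\Psi|\le\delta(1+\Psi)/10$. On this event,
\begin{equation}\label{eq:slack}
\text{the algorithm accepts if }\Psi\le\beta-\frac\delta2+\frac\delta{20},\quad\text{and rejects if }\Psi>\beta-\frac\delta{20}.
\end{equation}
If the population is not $\alpha$-non-discriminatory, Theorem~\ref{thm:poly} and \eqref{eq:sandwich} give $\Psi>\beta$. If $\sum_\q w_\q g(u_\q)^2\le\beta-\delta$, then $\sum_\q w_\q u_\q^2\le2A$ by \eqref{eq:A}, and \eqref{eq:sandwich} gives $\Psi\le\beta-\delta/2$.
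\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:main}
Let $k$ be given by \eqref{eq:k}. There are an absolute constant $\kappa>0$ and constants $K_0(\alpha)$ and $A_0(\alpha,\rho)$ such that, for every causal graph with $K\ge K_0$,
\[
\kappa\,\frac{K^{1-1/(2k)}}{\tau^2}\le N_{\rm known}\le A_0\,\frac{K^{1-1/(2k)}}{\eta\tau^2}.
\]
\end{theorem}

The lower bound uses random populations. For a law $\nu$ on $[-1/2,1/2]$, define $\Pi(\nu)$ as follows. All attributes other than $E$ ignore their parents and are uniform on their domains. The values $\Delta_\q$ are drawn independently from $\nu$, and
\begin{equation}\label{eq:cpt}
\Pr(e^+\mid c^\pm,\q)=(1\pm\Delta_\q)/2 .
\end{equation}
Every outcome is a population for $\mathcal G$, and all outcomes have the same margins. We say that a certifier \emph{handles} $\nu$ if, with probability at least $0.9$ over this draw, it certifies the resulting population. The next two lemmas are proved in Appendices~\ref{app:ind} and~\ref{app:pair}.

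\begin{lemma}\label{lem:ind}
Let $k\ge1$ and $t\le1/2$. Let $\nu_0,\nu_1$ be symmetric laws on $[-t,t]$ with equal moments of all degrees below $2k$, and suppose $\nu_1(\{|x|\ge\tau\})\ge\beta$. If $K\ge K_0(\alpha)$, every sound certifier with known margins that handles $\nu_0$ reads at least $\kappa K^{1-1/(2k)}/t^2$ records, where $\kappa>0$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:pair}
For every integer $m\ge0$, there are symmetric laws $\nu_0$ on $[-\tau_0,\tau_0]$ and $\nu_1$ on $[-\tau,\tau]$ with equal moments up to degree $2m+1$, such that $\nu_1(\{\pm\tau\})=T_m(\rho)^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The polynomial $g(u)=T_k(\rho u)/T_k(\rho)$ is admissible. In a $\tau_0$-fair population $|\rho u_\q|\le1$, so $g(u_\q)^2\le T_k(\rho)^{-2}<\beta$. Theorem~\ref{thm:upper} with $\delta=\beta-T_k(\rho)^{-2}$ gives the upper bound.

By the minimality of $k$, we have $T_{k-1}(\rho)^{-2}\ge\beta$. This also holds for $k=1$, since $T_0=1$. Take the laws of Lemma~\ref{lem:pair} with $m=k-1$. Every outcome of $\Pi(\nu_0)$ is $\tau_0$-fair, so the certifier must handle $\nu_0$. Lemma~\ref{lem:ind} with $t=\tau$ gives the lower bound.
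\end{proof}

The examples in Table~\ref{tab:ex} are the laws of Lemma~\ref{lem:pair} for $\rho=2$ and $m=1,2$. The lower bound holds even if the certifier is given every conditional probability table except that of $E$, since these tables are the same in all outcomes.

\subsection{Optimality for a Given Law of Risk Differences}

Theorem~\ref{thm:main} concerns the worst $\tau_0$-fair population. The barrier at $K^{3/4}$ is in fact present for every symmetric law.

\begin{corollary}\label{cor:cheb}
Fix $\alpha,\tau,\eta$ and a symmetric law $\nu$ on $[-1/2,1/2]$ with variance $\sigma^2$. Let $K\to\infty$, with known margins.
\begin{enumerate}
\item If $\sigma^2<\beta\tau^2$, some sound certifier handles $\nu$ with $O(K^{1/2})$ records.
\item If $\sigma^2\ge\beta\tau^2$, every sound certifier that handles $\nu$ reads $\Omega(K^{3/4})$ records.
\end{enumerate}
\end{corollary}

\begin{proof}
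For the first part, use Theorem~\ref{thm:upper} with $g(u)=u$ and $\delta=(\beta-\sigma^2/\tau^2)/2$, together with the law of large numbers. For the second, we build a symmetric law $\nu_1$. If $\sigma\le\tau$, it puts total mass $\sigma^2/\tau^2$ on $\pm\tau$ and the rest on $0$. Otherwise it puts all its mass on $\pm\sigma$. In both cases its first three moments are those of $\nu$, and Lemma~\ref{lem:ind} applies with $k=2$ and $t=1/2$.
\end{proof}

We now find what replaces the variance at larger sample sizes. Let $\nu$ be a symmetric law on $(-1,1)$ with infinite support, and let $\nu^\tau$ be its image under $u\mapsto\tau u$. Let $g_j$ be the orthogonal polynomial of degree $j$ for the measure $(1-u^2)\,d\nu$, scaled so that $g_j(1)=1$. Put
\[
\beta_j(\nu)=\int g_j^2\,d\nu .
\]
Thus $\beta_0=1$, and $\beta_1$ is the variance of $\nu$.

\begin{theorem}\label{thm:law}
The integer $k=\min\{j:\beta_j(\nu)<\beta\}$ exists. For all sufficiently large $K$, the least number of records with which a sound certifier with known margins handles $\nu^\tau$ is $\Theta(K^{1-1/(2k)}/\tau^2)$. The constants depend only on $\nu$, $\alpha$ and $\eta$.
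\end{theorem}

\begin{proof}
We use two classical facts \cite[Chapter 1]{gautschi}. First, $g_j$ has the parity of $j$ and has $j$ simple roots in $(-1,1)$, so it is admissible for $j\ge1$. Second, there is a unique probability measure $\lambda_j$, supported on these roots and on $\pm1$, that has the same moments as $\nu$ up to degree $2j+1$. This is the Gauss--Lobatto quadrature rule, and it is symmetric by uniqueness.

Integrating $g_j^2$ gives $\lambda_j(\{\pm1\})=\beta_j(\nu)$. Integrating $u^{2j}$ then gives $\beta_j(\nu)\le\int u^{2j}d\nu$, which tends to $0$. So $k$ exists, and $k\ge1$.

The upper bound follows from Theorem~\ref{thm:upper} with $g=g_k$ and $\delta=(\beta-\beta_k(\nu))/2$, and the law of large numbers. The lower bound follows from Lemma~\ref{lem:ind} applied to $\nu^\tau$ and $\lambda_{k-1}^\tau$, because $\beta_{k-1}(\nu)\ge\beta$.
\end{proof}

For example, let the risk differences be uniform on $(-\tau,\tau)$. The classical Lobatto weights give $\beta_j=2/((j+1)(j+2))$. Certifying these populations at $\alpha=0.9$ takes $\Theta(K^{7/8}/\tau^2)$ records, although none of their subpopulations reaches the threshold.

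\section{Certification with Unknown Margins}\label{sec:unknown}

When the table $\Pr(c,\q)$ is not given, the answer depends on the graph. In this section $\alpha,\eta,\tau_0,\tau$ are fixed, and implied constants may depend on them.

\subsection{Pairwise Adjacent Parents}

If the attributes of $\Q$ are pairwise adjacent, and in particular if $\Q$ is a single attribute, the Markov condition allows any weights $w_\q$. A few large fair cells can then imitate the statistics of many small unfair ones.

\begin{theorem}\label{thm:dense}
For every causal graph, $N_{\rm unknown}=O(K/\log K)$. If the attributes of $\Q$ are pairwise adjacent, then $N_{\rm unknown}=\Theta(K/\log K)$.

Moreover, on such graphs and for every fixed $\gamma\in(0,1)$, it takes $\Omega(K/\log K)$ records to distinguish, with error at most $1/3$, the $\tau_0$-fair populations from those with $\Pr(|\Delta_\Q|=1)\ge1-\gamma$. This holds even if $\Pr(c^+\mid\q)=1/2$ in every cell.
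\end{theorem}

In a cell with $|\Delta_\q|=1$, group membership alone determines the decision. The theorem says that with $o(K/\log K)$ records, a population that is fair everywhere cannot be told from one in which almost everyone is in such a cell. The proof uses two lemmas, proved in Appendices~\ref{app:prior} and~\ref{app:est}.

\begin{lemma}\label{lem:prior}
Let $L\ge1$ be an integer and $W=64L^2/(\gamma\tau_0^2)$. There are two laws $\pi_0,\pi_1$ of a pair $(X,\Delta)\in[0,W]\times[-1,1]$ such that:
\begin{enumerate}
\item $\Ex X=1$ under both, and $\Ex[X^j\Delta^l]$ is the same under both for $0\le l\le j\le L$;
\item $|\Delta|\le\tau_0$ under $\pi_0$, while $\Ex\big[X\mathbf 1[|\Delta|=1]\big]\ge1-\gamma/2$ under $\pi_1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:est}
Let $\Phi=\sum_\q\min_c\Pr(c,\q)\,(|\Delta_\q|-\tau_0)_+$. For every fixed $\xi>0$ and large $K$, one can estimate $\Phi$ within $\xi$, with probability at least $2/3$, from $O(K/\log K)$ records and without the margins.
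\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
A $\tau_0$-fair population has $\Phi=0$. If a block set $\B$ violates the criterion, then \eqref{eq:avg} and Jensen's inequality give
\[
\Phi\ge\eta\,\Ex(|\Delta_\Q|-\tau_0)_+\ge\eta\,\Ex(|\Delta_\B|-\tau_0)_+\ge\eta\beta(\tau-\tau_0).
\]
Lemma~\ref{lem:est} with $\xi=\eta\beta(\tau-\tau_0)/3$ gives the upper bound. The lower bound follows from the last claim of the theorem with $\gamma<\alpha$, so we prove that claim.

Take $L=\lceil2\ln K\rceil$ in Lemma~\ref{lem:prior}. Put $\lambda=L/(2\mathrm e^2W)$, so that $\lambda=\Theta(1/\log K)$. Draw the pairs $(X_\q,\Delta_\q)$ independently from $\pi_i$, where $i\in\{0,1\}$. Define a population by $w_\q=X_\q/\sum_{\q'}X_{\q'}$ and \eqref{eq:cpt}, with all remaining attributes, including $C$, independent and uniform. It satisfies the Markov condition because the attributes of $\Q$ are pairwise adjacent.

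Since $X_\q\le W=O(\log^2K)$, Chebyshev's inequality shows that with probability $1-o(1)$ we have $\sum_\q X_\q\ge K/2$ and, when $i=1$, also $\Pr(|\Delta_\Q|=1)\ge1-\gamma$. When $i=0$ the population is $\tau_0$-fair.

Now give each cell an independent $\mathrm{Poisson}(\lambda X_\q)$ number of records. In random order they form an independent sample from the population, of size at least $\lambda K/4$ with probability $1-o(1)$. Define the \emph{sign} of a record to be $+1$ if $(C,E)$ is $(c^+,e^+)$ or $(c^-,e^-)$, and $-1$ otherwise. By \eqref{eq:cpt}, the sign has mean $\Delta_\q$ and is independent of $C$. So only the cells and signs carry information about $i$.

A cell shows the signs $z_1,\dots,z_m$ with probability
\[
\sum_{r\ge0}\Ex_{\pi_i}\left[\frac{(-\lambda X)^r}{r!}\,\frac{(\lambda X)^m}{m!}\prod_{l=1}^m\frac{1+\Delta z_l}2\right].
\]
The terms with $m+r\le L$ do not depend on $i$. Summing the absolute values of the other terms over all sign sequences bounds the total variation distance for one cell by
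\[
\sum_{j>L}\frac{(2\lambda W)^j}{j!}\le\sum_{j>L}\Big(\frac{L}{\mathrm e j}\Big)^j\le\mathrm e^{-L}\le K^{-2}.
\]
The cells are independent, so the two samples are within total variation distance $1/K$. A test reading at most $\lambda K/4$ records would separate them by $1/3-o(1)$, a contradiction.
\end{proof}

\subsection{Sparse Graphs}

Some condition on the graph is needed in Theorem~\ref{thm:dense}. On sparse graphs the margins can be learned cheaply, and the exponents of Section~\ref{sec:known} hold without side information.

\begin{theorem}\label{thm:sparse}
Fix an integer $D$. Suppose $\mathcal G$ has $d$ binary attributes, and each attribute other than $E$ has at most $D$ parents. Restrict attention to populations in which all conditional probability table entries of these attributes are at least $\eta$. With $k$ as in \eqref{eq:k} and $K\ge K_0(\alpha)$,
\[
\Omega\big(K^{1-1/(2k)}\big)\le N_{\rm unknown}\le O\big(K^{1-1/(2k)}+d^2\log d\big).
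\]
\end{theorem}

\begin{proof}
The lower bound of Theorem~\ref{thm:main} uses only outcomes of $\Pi(\nu_0)$ and $\Pi(\nu_1)$, and these lie in the restricted class.

For the upper bound, fix a small $\xi>0$. The proper ancestors of $E$ include $C$ and $\Q$, and their joint law is the product of their table entries. Each parent configuration of such an ancestor has probability at least $\eta^D$. By Chernoff's bound and a union bound, $O(d^2\log d)$ records estimate all these entries within a factor $\exp(\pm\xi\tau/(2d))$, with probability at least $0.99$. Multiplying and marginalizing then gives a probability table $\tilde P(c,\q)$ with $|\Pr(c,\q)/\tilde P(c,\q)-1|\le\xi\tau$.

Run Algorithm~\ref{alg} on fresh records with the table $\tilde P$, taking $g$ and $\delta$ from the proof of Theorem~\ref{thm:main}. Put $\tilde w_\q=\tilde P(\q)$. The expected sum of the scores in cell $\q$ is now a number $\tilde u_\q$ with $|\tilde u_\q-u_\q|\le\xi$. For small $\xi$, the expected sum of their squares is at most
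\[
\frac{(1+\xi\tau)^2}{2\eta\tau^2nw_\q}\le\frac1{\eta\tau^2n\tilde w_\q}.
\]
These are the only properties of the scores used in Appendix~\ref{app:var}. Hence Lemma~\ref{lem:var}, \eqref{eq:sandwich} and \eqref{eq:slack} hold for the quantity $\tilde\Psi$ built from $\tilde w_\q$ and $\tilde u_\q$.

If the criterion fails, then since $\varphi$ is $\Lambda$-Lipschitz,
\[
\tilde\Psi\ge\sum_\q\tilde w_\q\varphi(\tilde u_\q)\ge\frac{\beta}{1+\xi}-\Lambda\xi .
\]
If the population is $\tau_0$-fair, then $|\tilde u_\q|\le1/\rho+\xi$, and \eqref{eq:sandwich} gives $\tilde\Psi\le\beta-\delta/2+O(\xi)$. For small enough $\xi$, both cases are covered by \eqref{eq:slack}. The total error probability is at most $1/10+1/9+0.01<1/3$.
\end{proof}

\section{Related Work}\label{sec:rw}

Block sets, the identity \eqref{eq:avg}, the relaxed criterion and the test \eqref{eq:cheb} are due to Zhang et al.\ \cite{zww}. The closest sample complexity result in fairness is that of Monteiro Paes et al.\ \cite{paes}. They showed that testing the largest disparity among $K$ groups takes $\Omega(K)$ records, while a relaxation based on conditional value-at-risk takes $O(\sqrt K)$. Their test is required to accept only when the disparity is exactly zero. Theorem~\ref{thm:main} shows, for the criterion studied here, exactly how much tolerance the square-root rate can bear and what replaces it. Cherian and Cand\`es \cite{cc} and Tang et al.\ \cite{tang} give procedures for auditing subgroups against a nonzero tolerance. They aim at valid statements about individual subgroups, whereas in our regime most cells may contain no record.

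In distribution testing, Canonne et al.\ \cite{cdks} test the conditional independence of two binary variables, at constant distance, with $O(K^{6/7})$ samples. This corresponds to $\tau_0=0$ with unknown margins. By Theorem~\ref{thm:dense}, every fixed $\tau_0>0$ raises the cost to $K/\log K$. For identity testing, Acharya et al.\ \cite{adk} obtained tolerance in $\chi^2$ divergence at the square-root rate, which is the analogue of our case $k=1$. Constant tolerance in total variation costs $\Theta(K/\log K)$ \cite{vv}. Intermediate rates are known when the tolerance shrinks with $K$ \cite{cjkl,kania}. We are not aware of an earlier tolerant testing problem in which fixed parameters select among infinitely many exponents through exact thresholds such as \eqref{eq:k}.

Daskalakis et al.\ \cite[Theorem 9]{dkw} proved that comparing two unknown distributions with $\chi^2$ tolerance takes $\Omega(K/\log K)$ samples. Theorem~\ref{thm:dense} strengthens this. Apply it to the laws of $(\Q,E)$ given $c^+$ and given $c^-$. The same bound then holds when the two laws are promised either to agree \emph{pointwise} within a factor $(1+\tau_0)/(1-\tau_0)$, or to be at total variation distance at least $1-\gamma$.

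The tools we use have a long history. Moment matching as a lower bound method appears in \cite{lns,rrss}, and the exponents $1-1/r$ arise from $r$-fold collisions in the estimation of R\'enyi entropy \cite{aost}. The size-biasing step in Lemma~\ref{lem:prior} and the Poisson comparison that follows it are taken from Wu and Yang \cite{wy}. Lemma~\ref{lem:est} applies the polynomial approximation method of \cite{wy,jhw} to a function of four probabilities. Bounding tails by polynomials and quadrature rules is the theory of Chebyshev and Markov \cite{ks}. The weights in Lemma~\ref{lem:pair} are of the kind used by Hoel and Levine \cite{hl} for optimal extrapolation. Convex bounds of the form $\varphi$ are standard in work on conditional value-at-risk \cite{ru}.

\section{Conclusions and Future Work}\label{sec:con}

With known margins, the mean--variance test of \cite{zww} is the first in a sequence of polynomial tests, each optimal for a range of sample sizes. The exponent of $K$ is a step function of $\alpha$ and $\tau/\tau_0$, with jumps at $1-\alpha=T_j(\tau/\tau_0)^{-2}$. With unknown margins and pairwise adjacent parents, the cost is of order $K/\log K$ for every fixed choice of parameters.

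Three questions remain. Our upper bound constants grow as $\alpha$ approaches a jump from below, and we have not found the shape of these transitions. Theorem~\ref{thm:law} treats only symmetric laws. Finally, we have not determined $N_{\rm unknown}$ for graphs between the two extremes of Section~\ref{sec:unknown}.

\begin{thebibliography}{99}\small
\bibitem{adk} J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. In \emph{NIPS}, 2015.
\bibitem{aost} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{cdks} C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In \emph{STOC}, 2018.
\bibitem{cjkl} C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.
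\bibitem{cc} J. Cherian and E. Cand\`es. Statistical inference for fairness auditing. arXiv:2305.03712, 2023.
\bibitem{dkw} C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? In \emph{SODA}, 2018. arXiv:1708.00002.
\bibitem{dl} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{gautschi} W. Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.
\bibitem{hl} P. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{jhw} J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem{kania} L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
\bibitem{ks} S. Karlin and W. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
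\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{paes} L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, and A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.
\bibitem{rrss} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{ru} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
\bibitem{tang} J. Tang, C. Xie, and L. Zhu. Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005, 2026.
\bibitem{vv} G. Valiant and P. Valiant. The power of linear estimators. In \emph{FOCS}, 2011.
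\bibitem{wy} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 62, 2016.
\bibitem{zww} L. Zhang, Y. Wu, and X. Wu. Achieving non-discrimination in data release. arXiv:1611.07438, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Under Poisson sampling the cells are independent. Put $h=1/(\eta\tau^2n)$. In cell $\q$, the expected sum of the scores is $u_\q$, and the expected sum of their squares is
\[
v_\q=\sum_c\frac1{4n\tau^2\Pr(c,\q)}\le\frac{h}{2w_\q}.
\]
We use only the weaker bound $v_\q\le h/w_\q$.

Let $G(x)=\prod(1+xY)=\sum_jU_{\q,j}x^j/j!$, where the product runs over the records of the cell and $U_{\q,j}$ is defined as in Algorithm~\ref{alg} for all $j$. The Poisson generating function gives
\[
\Ex G(x)=\exp(xu_\q),\qquad \Ex[G(x)G(y)]=\exp\big((x+y)u_\q+xyv_\q\big).
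\]
For a polynomial $P(u)=\sum_jp_ju^j$, put $\hat P_\q=\sum_jp_jU_{\q,j}$. Comparing coefficients yields
\begin{equation}\label{eq:var}
\Ex\hat P_\q=P(u_\q),\qquad\operatorname{Var}\hat P_\q=\sum_{i\ge1}\frac{v_\q^i}{i!}P^{(i)}(u_\q)^2 .
\end{equation}
In particular $\hat\Psi$ is unbiased.

For heavy cells, put $b_\q=w_\q(1+g(u_\q)^2)$, so that $\sum_{\rm heavy}b_\q\le1+S$. By \eqref{eq:var} and \eqref{eq:A},
\[
\operatorname{Var}\hat S\le A\sum_{i=1}^{2k}h^i\sum_{\rm heavy}b_\q^{\,2-i/k}\,w_\q^{-i(1-1/k)} .
\]
The last factor is at most $K^{i(1-1/k)}\varepsilon^{-2i}$. For $0\le p\le2$ we have $\sum b_\q^p\le K^{\max(0,1-p)}(\sum b_\q)^p$. With $p=2-i/k$, the exponent $\max(0,i/k-1)$ is at most $i/(2k)$. Since $\theta=hK^{1-1/(2k)}/\varepsilon^2$, we get
\[
\operatorname{Var}\hat S\le A(1+S)^2\sum_{i=1}^{2k}\theta^i\le2kA\,\theta\,(1+\Psi)^2 .
\]

For light cells, \eqref{eq:var} with $P(u)=u^2$ and the bound $w_\q\le\varepsilon^2/K$ give
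\[
\operatorname{Var}\hat R\le\frac{K^2}{\varepsilon^2}\sum_{\rm light}\big(4hw_\q^3u_\q^2+2h^2w_\q^2\big)\le4h\varepsilon R+2h^2K\varepsilon^2 .
\]
Here $h\le\theta$, $h^2K\le\theta^2$ and $R\le\Psi$, so $\operatorname{Var}\hat R\le6\theta(1+\Psi)^2$. Finally, $\operatorname{Var}\hat\Psi=\operatorname{Var}\hat S+\Lambda^2\operatorname{Var}\hat R$. \qed

\section{Proof of Lemma~\ref{lem:ind}}\label{app:ind}

Suppose the certifier reads $N$ records. Taking the majority of an absolute number $r$ of independent runs reduces both error probabilities from $1/3$ to $0.01$. Feed this procedure a $\mathrm{Poisson}(n)$ sample with $n=200rN$, and reject if there are too few records. By Chebyshev's inequality this happens with probability at most $0.01$.

Under $\Pi(\nu_0)$, the overall acceptance probability is at least $0.9\cdot0.98>0.88$. Under $\Pi(\nu_1)$, the number of cells with $|\Delta_\q|\ge\tau$ stochastically dominates $\mathrm{Binomial}(K,\beta)$. By the central limit theorem, it exceeds $\beta K$ with probability at least $0.4$ once $K\ge K_0(\alpha)$. In that event the block set $\Q$ violates the criterion. The overall acceptance probability is therefore at most $0.61$. So the two sample laws are at total variation distance more than $1/4$.

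We now bound this distance from above. As in the proof of Theorem~\ref{thm:dense}, only the cell and the sign of each record carry information, and the sign has mean $\Delta_\q$. The cells are independent, and each receives $m\sim\mathrm{Poisson}(\lambda)$ records, where $\lambda=n/K$. Given $m$, the density of the signs $z\in\{\pm1\}^m$ with respect to the uniform law is
\[
f_i(z)=\int\prod_{l=1}^m(1+xz_l)\,d\nu_i(x).
\]
Average the integrand over $x$ and $-x$, and use the inequality of arithmetic and geometric means. This gives $f_0\ge a^{-m}$, where $a=(1-t^2)^{-1/2}\le1+t^2$.

Let $d_j$ be the difference between the $j$th moments of $\nu_1$ and $\nu_0$. Then $d_j=0$ for $j<2k$, and $|d_j|\le t^j$ by symmetry. By Parseval's identity, the uniform mean of $(f_1-f_0)^2$ is $\sum_j\binom mjd_j^2$. The $\chi^2$ divergence for one cell is therefore at most
\[
\sum_{j\ge2k}t^{2j}\,\Ex\Big[a^m\binom mj\Big]=\mathrm e^{\lambda(a-1)}\sum_{j\ge2k}\frac{(a\lambda t^2)^j}{j!}\le\mathrm e^{2\zeta}\frac{\zeta^{2k}}{(2k)!},\qquad\text{where }\zeta=2\lambda t^2 .
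\]
If $\zeta\le K^{-1/(2k)}/10$, this is at most $0.04/K$. The $\chi^2$ divergence of the whole sample is then at most $\mathrm e^{0.04}-1<0.05$, and the total variation distance is below $\sqrt{0.05}/2<1/4$. This is a contradiction. Hence $n>K^{1-1/(2k)}/(20t^2)$, and we may take $\kappa=1/(4000r)$. \qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

For $m=0$, let $\nu_0$ be the point mass at $0$ and let $\nu_1$ be uniform on $\pm\tau$.

For $m\ge1$, put $y_j=\cos^2(j\pi/(2m))$ for $0\le j\le m$, so that $1=y_0>\dots>y_m=0$. By Lagrange interpolation, every polynomial $H$ of degree at most $m$ satisfies
\[
H(\rho^2)=\sum_{j=0}^m\ell_jH(y_j),\qquad\text{where }\ell_j=\prod_{i\ne j}\frac{\rho^2-y_i}{y_j-y_i}.
\]
Since $\rho^2>1$, the sign of $\ell_j$ is $(-1)^j$. Writing $\delta_y$ for the point mass at $y$, the positive measures
\[
\sum_{j\text{ even}}\ell_j\delta_{y_j}\qquad\text{and}\qquad\delta_{\rho^2}+\sum_{j\text{ odd}}|\ell_j|\delta_{y_j}
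\]
therefore have the same moments of degrees $0,\dots,m$.

The function $H(y)=T_m(\sqrt y)^2$ is a polynomial of degree $m$. Its value at $y_j$ is $\cos^2(j\pi/2)$, which is $1$ for even $j$ and $0$ for odd $j$. So the common total mass of the two measures is $T_m(\rho)^2$. Normalize both, and let $\nu_0$ and $\nu_1$ be the resulting laws of $\pm\tau_0\sqrt y$ with a uniform sign. Their odd moments vanish, their even moments agree up to degree $2m$, and $\nu_1(\{\pm\tau\})=T_m(\rho)^{-2}$. \qed

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

We use two classical inequalities \cite{dl}. By Markov's inequality, a polynomial $p$ of degree at most $L$ satisfies $\max|p'|\le(2L^2/W)\max|p|$ on $[0,W]$. By Chebyshev's extremal property, a polynomial of degree at most $a$ that is bounded by $1$ on $[-1,1]$ is bounded at any $x\ge1$ by $T_a(x)\le(2x)^a$.

Let $\mathcal P$ be the span of the monomials $x^ay^b$ with $0\le b\le a\le L$, and let $\Omega=[1,W]\times[0,\tau_0^2]$. We claim that
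\begin{equation}\label{eq:dual}
|P(1,1)-P(1,0)|\le\gamma\max_\Omega|P|\qquad\text{for all }P\in\mathcal P .
\end{equation}
Assume $\max_\Omega|P|\le1$, and write $P(x,y)=\sum_ah_a(y)x^a$ with $\deg h_a\le a$. Fix $y\in[0,\tau_0^2]$, and let $M$ be the maximum of $|P(\cdot,y)|$ on $[0,W]$. Markov's inequality gives $M\le1+2L^2M/W$, so $M\le2$. Applying it $a$ times gives
\[
|h_a(y)|\le\frac2{a!}\Big(\frac{2L^2}W\Big)^a .
\]
This holds on all of $[0,\tau_0^2]$. By the extremal property, $|h_a(1)|$ is at most $(4/\tau_0^2)^a$ times this bound. Since $h_0$ is constant,
\[
|P(1,1)-P(1,0)|\le\sum_{a\ge1}\frac4{a!}\Big(\frac{8L^2}{W\tau_0^2}\Big)^a=4(\mathrm e^{\gamma/8}-1)\le\gamma ,
\]
which proves \eqref{eq:dual}.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $\Omega$ with total variation at most $\gamma$ such that $\int P\,d\omega=P(1,1)-P(1,0)$ for all $P\in\mathcal P$. Taking $P=1$ shows that its positive and negative parts $\omega^\pm$ have the same mass $s\le\gamma/2$. The probability measures
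\[
\mu_0=\frac{\delta_{(1,0)}+\omega^+}{1+s},\qquad\mu_1=\frac{\delta_{(1,1)}+\omega^-}{1+s}
\]
then give the same integral to every $P\in\mathcal P$.

Both are supported on $x\ge1$, so $x^{-1}d\mu_i$ has mass at most $1$. Complete it to a probability measure with an atom at $(0,0)$. Let $\pi_i$ be the resulting law of $(X,\Delta)=(x,\pm\sqrt y)$, with a uniform sign.

Under both laws $\Ex X=1$. Under $\pi_0$ we have $|\Delta|\le\tau_0$. Under $\pi_1$ we have $\Ex[X\mathbf 1[|\Delta|=1]]=1/(1+s)\ge1-\gamma/2$. It remains to compare $\Ex[X^j\Delta^l]$ for $l\le j\le L$. This moment is $1$ for $j=0$ and vanishes for odd $l$. For $j\ge1$ and $l=2b$, it equals $\int x^{j-1}y^b\,d\mu_i$. Since $b\le\lfloor j/2\rfloor\le j-1$, the monomial lies in $\mathcal P$, so the integral does not depend on $i$. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $x_\q\in[0,1]^4$ list the probabilities $\Pr(c,e,\q)$. Then $\Phi=\sum_\q F(x_\q)$, where
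\[
F(x)=\min(x_1+x_2,\,x_3+x_4)\left(\Big|\frac{x_1}{x_1+x_2}-\frac{x_3}{x_3+x_4}\Big|-\tau_0\right)_+
\]
and $F=0$ when the minimum is zero. The function $F$ is continuous on the nonnegative orthant and locally Lipschitz in its interior, where the product rule bounds each partial derivative by $2$. So $F$ is $2$-Lipschitz for the $\ell_1$ norm.

Let $a\ge1$ be a large constant, and put
\[
n=\frac{aK}{\ln K},\qquad M=\frac{64\ln K}n,\qquad L=\Big\lfloor\frac{\ln K}{40}\Big\rfloor .
\]
Take two independent $\mathrm{Poisson}(n)$ samples. With probability $1-o(1)$ they use at most $3n$ records. Call a cell \emph{small} if it has at most $32\ln K$ records in the first sample, and \emph{large} otherwise. By Chernoff's bound and a union bound, with probability $1-o(1)$ all small cells have $w_\q\le M$ and all large cells have $w_\q\ge M/4$. Condition on such a first sample. Let $n_{\q,i}$ be the counts in the second sample.

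For a large cell, use $F(n_{\q,1}/n,\dots,n_{\q,4}/n)$. Its expected absolute error is at most
\[
2\sum_i\sqrt{x_{\q,i}/n}\le4\sqrt{w_\q/n}\le w_\q/\sqrt{\ln K}.
\]
The sum over the large cells is $o(1)$.

For small cells, we approximate $F$ on $[0,M]^4$ by a polynomial. Jackson's kernel \cite{dl} is an even, nonnegative trigonometric polynomial $J$ of degree at most $L$, with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi t^2J(t)\,dt=O(L^{-2})$. Substitute $x_i=M(1-\cos\vartheta_i)/2$ and convolve with $J$ in each $\vartheta_i$. The result is a polynomial $p(x)$ of degree at most $L$ in each variable, with $0\le p\le2M$ on $[0,M]^4$.

Shifting $\vartheta_i$ by $t$ moves $x_i$ by at most $\sqrt{Mx_i}\,|t|+Mt^2/4$. Hence $|p(x_\q)-F(x_\q)|=O(\sqrt{Mw_\q}/L+M/L^2)$. By the Cauchy--Schwarz inequality, these errors sum to
\[
O\big(\sqrt{MK}/L+MK/L^2\big)=O(a^{-1/2}).
\]

It remains to estimate $p(x_\q)$. In the basis $\prod_iT_{j_i}(1-2x_i/M)$, the coefficients of $p$ are at most $32M$ in absolute value. The absolute values of the coefficients of $T_j(1-2z)$ sum to $T_j(3)\le6^j$. So the coefficients of $p$ in the monomials $\prod_i(x_i/M)^{j_i}$ have absolute sum $O(M6^{4L})$.

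Estimate each monomial without bias by $\prod_i(n_{\q,i})_{j_i}/(nM)^{j_i}$, where $(\cdot)_j$ is the falling factorial. For $Z\sim\mathrm{Poisson}(\lambda)$,
\[
\Ex\big[(Z)_j^2\big]=\sum_l\binom jl^2l!\,\lambda^{2j-l}\le\lambda^j(\lambda+j)^j .
\]
Here $\lambda\le nM$ and $j\le L\le nM$, so each monomial estimator has root mean square at most $4^L$. The cells are independent, so the total variance over the small cells is
\[
O\big(KM^2(4\cdot6^4)^{2L}\big)=O(K^{3/2}M^2)=o(1).
\]

The expected absolute error of the whole estimate is thus $O(a^{-1/2})+o(1)$. Choosing $a$ large in terms of $\xi$ and applying Markov's inequality completes the proof. \qed

\end{document}
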